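\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Hc}{\mathcal H}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Best possible rate for the product of some partial sums]
{The best possible rate in the central limit theorem for the product of some partial sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how close the product of the leave-one-out sums of $n$ i.i.d.\ positive random variables can be to a log-normal law. For every fixed law with coefficient of variation $\gamma\in(0,\infty)$, the Kolmogorov distance to the whole log-normal family is at least $(c_*+o(1))\gamma^3n^{-3/2}$. The constant $c_*=0.01966\ldots$ is explicit and is attained for every $\gamma$. The order $n^{-3/2}$ is still a lower bound if only the mean is finite. Under any concave moment condition of sublinear growth, it can be beaten along a subsequence.
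\end{abstract}

\maketitle

\section{Introduction}

Let $X,X_1,X_2,\dots$ be independent identically distributed (i.i.d.) positive non-degenerate random variables, and put $S_n=X_1+\dots+X_n$. When they are finite, write $\mu=\E X$, $\sigma^2=\operatorname{Var}X$ and $\gamma=\sigma/\mu$. Let $N$ be a standard normal variable, with distribution function $\Phi$ and density $\varphi$. Extending a result of Arnold and Villase\~nor \cite{AV} for exponential variables, Rempa{\l}a and Weso{\l}owski \cite{RW} proved the following.

\medskip\noindent\textbf{Theorem RW.} If $\E X^2<\infty$, then
\[
\Big(\frac{\prod_{k=1}^nS_k}{n!\mu^n}\Big)^{1/(\gamma\sqrt n)}\xrightarrow{\mathcal L}e^{\sqrt2N}.
\]

Miao \cite{Mi} considered instead the sums $S_{n,k}=S_n-X_k$ and their product $P_n=\prod_{k=1}^nS_{n,k}$.

\medskip\noindent\textbf{Theorem M.} If $\E X^2<\infty$, then
\[
\Big(\frac{P_n}{(n-1)^n\mu^n}\Big)^{1/(\gamma\sqrt n)}\xrightarrow{\mathcal L}e^{N}.
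\]

Miao also gave an almost sure version, which was later extended to self-normalized products and mixing sequences; see Tan and Liu \cite{TL}. We ask how far Theorem M can be improved in accuracy. Let $d$ be the Kolmogorov distance and let $\Delta_n^0$ be the distance between the two sides of Theorem M. Allowing every centering and scaling gives
\[
\Delta_n=\inf_{a>0,\ b\in\mathbb R}\ \sup_x|\Pp(\log P_n\le ax+b)-\Phi(x)|,
\]
the distance from $P_n$ to the family of log-normal laws.

For the normal approximation of $S_n$, such questions are classical. Esseen \cite{Es} found the worst asymptotic constant at order $n^{-1/2}$, and Rogozin \cite{Ro} did so with optimal norming. Converse theorems and lower bounds are due to Ibragimov \cite{Ib}, Rozovskii \cite{Rz} and Hall \cite{Ha}, among others. In that setting there is no universal polynomial limit to accuracy: a smooth law that shares enough moments with a normal law gives any prescribed polynomial rate. On the log-normal side, Mouri \cite{Mo} compared the skewness and kurtosis of $S_n$ and $\log S_n$, and argued that a sum is often closer to a log-normal law than to a normal one. Edgeworth expansions for smooth functions of means are also available under moment and smoothness conditions \cite{BG}. We know of no earlier lower bound for $\Delta_n$ or $\Delta_n^0$.

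We show that Theorem M does have a universal limit to its accuracy. Under its own assumptions, the best possible order of $\Delta_n$ is $n^{-3/2}$ and that of $\Delta_n^0$ is $n^{-1/2}$. Section 2 gives both sharp constants and laws that attain them. Section 3 shows that a finite mean is enough for the barrier $n^{-3/2}$ to hold at all large $n$, and that this condition cannot be weakened. We do not treat the almost sure theorem.

Throughout, $\lambda_r$ is the $r$th cumulant of $Y=(X-\mu)/\sigma$, and $H_2=x^2-1$, $H_3=x^3-3x$, $H_4=x^4-6x^2+3$. Cram\'er's condition means $\limsup_{|t|\to\infty}|\E e^{itX}|<1$. Implied constants may depend on the law of $X$, and estimates in $t$ are uniform on compact sets. We put
\[
\ell=\max_{u>0}\frac u{\cosh u}=0.66274\ldots,\qquad c_*=\frac{\ell}{3\sqrt{2\pi e^3}}=0.01966\ldots.
\]
The number $\ell$ is the Laplace limit constant.

\section{Best possible rates in the central limit theorem}

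\begin{thm}\label{main}
If $\E X^2<\infty$, then
\begin{equation}\label{barrier}
\liminf_{n\to\infty}n^{3/2}\Delta_n\ge c_*\gamma^3.
\end{equation}
The left side is infinite unless $\E X^5<\infty$, $\lambda_3=3\gamma$ and $\lambda_4=16\gamma^2$. Equality requires also $\lambda_5=120\gamma^3$. Conversely, these four conditions and Cram\'er's condition imply $n^{3/2}\Delta_n\to c_*\gamma^3$. Such laws exist for every $\gamma>0$.
\end{thm}

\begin{thm}\label{fixed}
If $\E X^2<\infty$, then
\[
\liminf_{n\to\infty}\sqrt n\,\Delta_n^0\ge\frac{\gamma}{2\sqrt{2\pi e}}.
\]
Equality requires $\E X^3<\infty$ and $\lambda_3=3\gamma/2$. Under these two conditions and Cram\'er's condition, $\sqrt n\,\Delta_n^0$ converges to the bound. Such laws exist for every $\gamma>0$.
\end{thm}

The barrier arises because a log-normal law with coefficient of variation $s$ has skewness $3s+s^3$, where $s$ must be close to $\gamma/\sqrt n$. The skewness $\lambda_3/\sqrt n$ of $S_n$ can match the first term but not the second. Most of the work is to exclude help from heavy tails along a subsequence.

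We may assume $\mu=1$. Put $C_{n,k}=S_{n,k}/(n-1)$, and let $A_n=S_n/n$ and $G_n$ be the arithmetic and geometric means of $C_{n,1},\dots,C_{n,n}$. Then
\[
\Delta_n=\inf\{d(G_n,\Lambda):\Lambda\text{ log-normal}\}.
\]
The Cartwright--Field inequality \cite{CF} says that, for numbers in $[a,b]\subset(0,\infty)$ with empirical variance $v$, the arithmetic mean exceeds the geometric mean by an amount in $[v/(2b),v/(2a)]$. With $\hat\sigma_n^2=n^{-1}\sum_k(X_k-A_n)^2$, it gives
\begin{equation}\label{CF}
\frac{\hat\sigma_n^2}{2\max_kC_{n,k}}\le(n-1)^2(A_n-G_n)\le\frac{\hat\sigma_n^2}{2\min_kC_{n,k}}.
\end{equation}
Let $\Omega_n=\{\min_kC_{n,k}\ge1/2\}$. Since $X>0$ and $\E X=1$, Chernoff's bound gives $\Pp(\Omega_n^c)=O(e^{-cn})$ for some $c>0$.

When the variance is finite, put
\[
\eps=\frac\gamma{\sqrt n},\qquad Z_n=\frac{A_n-1}\eps,\qquad W_n=\frac{G_n-1}\eps+\frac\gamma{2n^{3/2}}.
\]

\begin{lem}\label{compare}
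If $\E X^2<\infty$, then $\E|Z_n-W_n|=o(n^{-3/2})$. If $\E X^p<\infty$ for some $p\ge2$, then for every $\zeta>0$,
\begin{equation}\label{close}
\Pp(|Z_n-W_n|>\zeta n^{-3/2})=o(n^{1-p/2}).
\end{equation}
\end{lem}

\begin{proof}
With $R_n=n^2(A_n-G_n)$ we have $\gamma n^{3/2}(Z_n-W_n)=R_n-\gamma^2/2$. By \cite{BK}, the average of $n$ i.i.d.\ variables with a finite moment of order $r\ge1$ deviates from its mean by more than a fixed amount with probability $o(n^{1-r})$. Hence
\[
\Pp(\max_k|C_{n,k}-1|>\zeta)=o(n^{2-p}),\qquad \Pp(|\hat\sigma_n^2-\gamma^2|>\zeta)=o(n^{1-p/2}),
\]
and \eqref{CF} gives \eqref{close}. In particular $R_n\to\gamma^2/2$ in probability. On $\Omega_n$ we have $0\le R_n\le4n^{-1}\sum_kX_k^2$, and this bound is uniformly integrable. Also $\E[R_n;\Omega_n^c]\le n^2(\E A_n^2\,\Pp(\Omega_n^c))^{1/2}\to0$. So the convergence holds in $L^1$.
\end{proof}

A log-normal variable with coefficient of variation $s$, standardized to mean $0$ and variance $1$, has the law of
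\[
U_s=s^{-1}\big(e^{\theta N-\theta^2/2}-1\big),\qquad\theta=s\sqrt{s^{-2}\log(1+s^2)}.
\]

\begin{lem}\label{logn}
As $s\downarrow0$, $\log\E e^{itU_s}=K_s(t)+O(|t|s^4)$, where
\[
K_s(t)=-\frac{t^2}2+(3s+s^3)\frac{(it)^3}{3!}+16s^2\frac{(it)^4}{4!}+125s^3\frac{(it)^5}{5!}.
\]
Moreover, there are polynomials $\pi_j^*$ such that, uniformly in $x$,
\begin{equation}\label{logncdf}
\Pp(U_s\le x)=\Phi(x)+\varphi(x)\sum_{j=1}^3s^j\pi_j^*(x)+o(s^3).
\end{equation}
\end{lem}

\begin{proof}
With $U_0=N$, the variable $U_s$ is smooth in $s$ near $0$. Each of its derivatives is $O(e^{C|N|})$ and is a polynomial in $N$ at $s=0$. Thus $L(s,t)=\log\E e^{itU_s}$ is smooth for small $s$ and bounded $t$, and each $\partial_s^jL(0,t)$ is a polynomial in $t$. Its coefficients can be read from the Taylor expansions in $s$ of the cumulants of $U_s$.

The moment $\E(1+sU_s)^r=(1+s^2)^{\binom r2}$ counts graphs on $r$ labelled vertices with weight $s^2$ per edge. By the exponential formula, the $r$th cumulant counts connected graphs (cf.\ \cite{MR}). The cumulants of $U_s$ of orders $3,4,5$ are therefore $3s+s^3$, $16s^2+O(s^4)$ and $125s^3+O(s^5)$, and all higher ones are $O(s^4)$. Taylor's formula and $L(s,0)=0$ give the first claim.

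For the second, expand $\Phi(\theta^{-1}\log(1+sx)+\theta/2)$ in $s$ on $|x|\le\log(1/s)$, and use monotonicity outside this interval.
\end{proof}

The next lemma is in the spirit of the leading term method of \cite{Ha}. It says that a change of norming cannot cancel the contribution of the right tail. For a smooth function $h$, put
\begin{align*}
T_3h(y)&=h(y)-h(0)-\big(h'(0)y+\tfrac12h''(0)y^2\big)I(|y|\le1),\\
T_ph(y)&=h(y)-\sum_{j<p}h^{(j)}(0)y^j/j!\qquad(p=4,5).
\end{align*}
Let $w_3(y)=\min(1,|y|^3)$, and $w_p(y)=\min(|y|^{p-1},|y|^p)$ for $p=4,5$. If $h$ and its first $p$ derivatives are bounded, then $|T_ph|\le Cw_p$. Write $e_t(y)=e^{ity}$.

Let $\Hc$ be the class of functions $h(y)=\int e^{ity}\psi(t)\,dt$ with $\psi\in C_c^\infty(\mathbb R)$. It is dense in $L^1$. It is closed under products, convolutions, translations and multiplication by polynomials. If $h\in\Hc$ and $\int h=0$, then $y\mapsto\int_{-\infty}^yh$ also belongs to $\Hc$.

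\begin{lem}\label{rigid}
Let $p\in\{3,4,5\}$, and let $n$ run through an infinite set. Let $\xi_n$ be random variables and put $\rho_n=n\E w_p(\xi_n)$. Suppose that $\rho_n$ and real numbers $\alpha_n$, $\beta_n$ and $\delta_n>0$ tend to $0$. Let $f_n,g_n$ be characteristic functions with $g_n(t)\to e^{-t^2/2}$. Assume that
\begin{itemize}
\item[(a)] $n\E[w_p(\xi_n);\xi_n<0]=O(\delta_n)$;
\item[(b)] $\int(f_n-g_n)\psi\,dt=O(\delta_n)$ for every $\psi\in C_c^\infty(\mathbb R)$;
\item[(c)] $\log\dfrac{f_n(t)}{g_n(t)}=n\E T_pe_t(\xi_n)+i\alpha_nt-\beta_nt^2+O(\delta_n)+o(|\alpha_n|+|\beta_n|)$.
\end{itemize}
Then $r_n:=\rho_n+|\alpha_n|+|\beta_n|=O(\delta_n)$.
\end{lem}

\begin{proof}
By (c),
\[
e^{t^2/2}(f_n(t)-g_n(t))=n\E T_pe_t(\xi_n)+i\alpha_nt-\beta_nt^2+O(\delta_n)+o(r_n).
\]
Integrating against $\psi$ and using (b), we get for every $h\in\Hc$
\begin{equation}\label{test}
n\E T_ph(\xi_n)+\alpha_nh'(0)+\beta_nh''(0)=O(\delta_n)+o(r_n).
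\end{equation}
Take a nonzero even real $h_0\in\Hc$. Its zeros are isolated, so $q_0=h_0^2*h_0^2$ is even and strictly positive. Then $q(y)=\int_y^\infty uq_0(u)\,du$ is an even positive member of $\Hc$, with $q'<0$ on $(0,\infty)$ and $q''(0)<0$. Taking $h=q$ and $h=yq$ in \eqref{test} gives
\begin{equation}\label{ab}
|\alpha_n|+|\beta_n|=O(\rho_n+\delta_n)+o(r_n).
\end{equation}

We next find $h\in\Hc$ with $h'(0)=h''(0)=0$ and $T_ph\ge cw_p$ on $[0,\infty)$, for some $c>0$. For $p=4,5$, take $h(y)=-y^{p-1}q(y+1)$. Then $T_ph(y)=y^{p-1}(q(1)-q(1+y))$, as required. For $p=3$, take
\[
h(y)=\int_{-\infty}^yu^2(1+bu)q(u+1)\,du,
\]
where $b>0$ makes the integral over $\mathbb R$ vanish. Such a $b$ exists because $\int u^3q(u+1)\,du=-\int(3v^2+1)q(v)\,dv<0$. Here $T_3h(y)=\int_0^yh'$, which again has the required lower bound.

For this $h$, \eqref{test} and (a) give $\rho_n=O(\delta_n)+o(r_n)$. With \eqref{ab}, we obtain $r_n=O(\delta_n)+o(r_n)$, which proves the lemma.
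\end{proof}

Given log-normal variables $\Lambda_n$, put
\[
V_n=\frac{\Lambda_n-1}\eps+\frac\gamma{2n^{3/2}},\qquad a_n=\E V_n,\qquad\tau_n^2=\operatorname{Var}V_n .
\]
Then $d(G_n,\Lambda_n)=d(W_n,V_n)$. Any sequences $a_n\to0$ and $\tau_n\to1$ can be realized in this way for large $n$. For $p\in\{3,4,5\}$, define
\begin{gather*}
\delta_n=n^{1-p/2},\qquad D_n(x)=\delta_n^{-1}\big(\Pp(W_n\le x)-\Pp(V_n\le x)\big),\\
Q_p=\frac{(p\gamma)^{p-2}-\lambda_p}{p!}H_{p-1}+I(p=5)\frac{\gamma^3}6H_2 .
\end{gather*}

\begin{lem}\label{step}
Let $p\in\{3,4,5\}$. Suppose that $\E X^{p-1}<\infty$ and $\lambda_r=(r\gamma)^{r-2}$ for $3\le r<p$. Let $n$ run through an infinite set.
\begin{itemize}
\item[(i)] If $\|D_n\|_\infty=O(1)$, then $\E X^p<\infty$ and $|a_n|+|\tau_n-1|=O(\delta_n)$.
\item[(ii)] If $\E X^p<\infty$, $a_n/\delta_n\to a$ and $(\tau_n-1)/\delta_n\to b$, then
\[
\liminf\|D_n\|_\infty\ge\|D\|_\infty,\quad\text{where } D(x)=\varphi(x)\big(Q_p(x)+a+bx\big).
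\]
\item[(iii)] If Cram\'er's condition also holds in (ii), then $D_n\to D$ uniformly.
\end{itemize}
\end{lem}

\begin{proof}
Let $f_n$ and $g_n$ be the characteristic functions of $Z_n$ and $V_n$. We first show that $\eta_n=|a_n|+|\tau_n-1|\to0$. In (ii) this is assumed. In (i), $W_n\to N$ in law by Lemma \ref{compare}, and hence $V_n\to N$. The normal variables $\eps^{-1}\log\Lambda_n$ then also tend to $N$ in law. Their means and variances tend to $0$ and $1$, which gives $\eta_n\to0$.

The variable $V_n$ has the law of $a_n+\tau_nU_{s_n}$, where
\[
s_n=\frac{\eps\tau_n}{1+\eps a_n-\gamma^2/(2n^2)}=\eps+O(\eps\eta_n+\eps^5).
\]
So Lemma \ref{logn} yields
\begin{equation}\label{gn}
\log g_n(t)=K_\eps(t)+ia_nt-\tfrac12(\tau_n^2-1)t^2+O\big(|t|(\eps\eta_n+\eps^4)\big).
\end{equation}

(i) We apply Lemma \ref{rigid} with $\xi_n=Y/\sqrt n$. Dominated convergence gives $\rho_n\to0$, and (a) holds because $Y>-1/\gamma$. For $h\in\Hc$,
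\[
|\E h(Z_n)-\E h(V_n)|\le\|h'\|_\infty\E|Z_n-W_n|+\|h'\|_1d(W_n,V_n)=O(\delta_n),
\]
which is (b). For (c), write $\E e^{iuY}$ as its Taylor polynomial of degree $p-1$ plus a remainder $R(u)=o(|u|^{p-1})$. Taking logarithms gives
\[
\log f_n(t)=\sum_{r=2}^{p-1}\frac{\lambda_r(it)^r}{r!\,n^{r/2-1}}+nR(t/\sqrt n)+O(\delta_n).
\]
By hypothesis, the sum equals $K_\eps(t)+O(\delta_n)$. If $p=4,5$, then $R(t/\sqrt n)=\E T_pe_t(\xi_n)$, so \eqref{gn} gives (c) with
\[
\alpha_n=-a_n,\qquad\beta_n=-\tfrac12(\tau_n^2-1).
\]
If $p=3$, the error in \eqref{gn} is $O(\delta_n)$, and (c) holds with
\[
\alpha_n=-a_n-n\E[\xi_n;|\xi_n|>1],\qquad
\beta_n=-\tfrac12(\tau_n^2-1)-\tfrac n2\E[\xi_n^2;|\xi_n|>1].
\]
The two extra terms are bounded by $\E[Y^2;|Y|>\sqrt n]\to0$.

Lemma \ref{rigid} now gives
\[
\E[|Y|^p;|Y|\le\sqrt n]\le\rho_n/\delta_n=O(1),
\]
so $\E|Y|^p<\infty$. It also gives $\alpha_n,\beta_n=O(\delta_n)$. When $p=3$, the extra terms are now $O(\delta_n)$ as well. Thus $\eta_n=O(\delta_n)$.

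(ii) We can now expand $\log f_n$ through order $p$, with error $o(|t|\delta_n)$. Also $\E e^{itW_n}-f_n(t)=o(|t|\delta_n)$ by Lemma \ref{compare}. With \eqref{gn}, this gives
\begin{align*}
\int e^{itx}D_n(x)\,dx&=\frac{g_n(t)-\E e^{itW_n}}{it\,\delta_n}\\
&\to e^{-t^2/2}\Big[\frac{(p\gamma)^{p-2}-\lambda_p}{p!}(it)^{p-1}+I(p=5)\frac{\gamma^3}6(it)^2+a+ibt\Big]
\end{align*}
uniformly on compact sets. The limit is the Fourier transform of $D$. Hence
\begin{equation}\label{weak}
\int D_nh\to\int Dh\qquad(h\in\Hc).
\end{equation}
So $|\int Dh|\le\|h\|_1\liminf\|D_n\|_\infty$, and the density of $\Hc$ in $L^1$ proves (ii).

(iii) By the Edgeworth expansion \cite[Chapter VI]{Pe}, uniformly in $x$,
\begin{equation}\label{edge}
\Pp(Z_n\le x)=\Phi(x)+\varphi(x)\sum_{j=1}^{p-2}n^{-j/2}\pi_j(x)+o(\delta_n).
\end{equation}
Here the $\pi_j$ are polynomials in $x$ and $\lambda_3,\dots,\lambda_p$, and $\pi_1=-\lambda_3H_2/6$. The main terms have uniformly bounded derivatives, so by \eqref{close} the same expansion holds for $W_n$. By \eqref{logncdf} and $s_n=\eps+o(\delta_n)$, the function $\Pp(V_n\le x)=\Pp(U_{s_n}\le(x-a_n)/\tau_n)$ has an expansion of the same form, with other polynomials. Therefore
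\[
D_n=\varphi\sum_{j=1}^{p-2}n^{(p-2-j)/2}\tilde\pi_j+o(1)
\]
uniformly, with polynomials $\tilde\pi_j$ independent of $n$. Relation \eqref{weak} forces $\tilde\pi_j=0$ for $j<p-2$ and $\varphi\tilde\pi_{p-2}=D$.
\end{proof}

\begin{lem}\label{extremal}
For all real $a,b,c$,
\[
\sup_x\varphi(x)|H_2(x)+cH_4(x)+a+bx|\ge6c_*.
\]
Equality holds for some $a,b$ if and only if $c=1/4$.
\end{lem}

\begin{proof}
Taking the even part does not increase the supremum, so let $b=0$. Substitute $x^2=3+2u$, $u\ge-3/2$. The function becomes $(2\pi e^3)^{-1/2}g(u)$, where
\[
g(u)=e^{-u}(4cu^2+2u+a'),\qquad a'=a+2-6c.
\]
We must compare $\sup|g|$ with $2\ell$. Let $z=1.1996\ldots$ solve $z\tanh z=1$, so that $\ell=z/\cosh z=1/\sinh z$. Since
\[
e^zg(z)-e^{-z}g(-z)=4z,
\]
we have $\sup|g|\ge2z/\cosh z=2\ell$. Equality forces $g(\pm z)=\pm2\ell$ and $g'(\pm z)=0$, so $2\pm8cz=\pm2\ell e^{\pm z}$. Subtracting these equations gives $c=1/4$.

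Conversely, take $g(u)=e^{-u}(u^2+2u+2-z^2)$. Then $g'(u)=e^{-u}(z^2-u^2)$, $g(\pm z)=\pm2\ell$, $g(-3/2)<0$ and $g(\infty)=0$. Hence $\sup|g|=2\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that the lower limit is finite, and pass to a subsequence that realizes it. Choose $\Lambda_n$ with $d(G_n,\Lambda_n)\le\Delta_n+n^{-2}$.

For $p=3$ we have $\|D_n\|_\infty\to0$. By Lemma \ref{step}(i), $\E X^3<\infty$ and part (ii) applies along a further subsequence. It gives $Q_3+a+bx\equiv0$, so $\lambda_3=3\gamma$. We may now repeat the argument with $p=4$, obtaining $\E X^4<\infty$ and $\lambda_4=16\gamma^2$. Finally, $p=5$ gives $\E X^5<\infty$ and, for some $a,b$,
\[
\liminf n^{3/2}\Delta_n\ge\|\varphi\cdot(Q_5+a+bx)\|_\infty,\qquad
Q_5=\frac{\gamma^3}6\Big(H_2+\frac{125\gamma^3-\lambda_5}{20\gamma^3}H_4\Big).
\]
Lemma \ref{extremal} proves \eqref{barrier} and shows that equality requires $\lambda_5=120\gamma^3$. The converse follows from Lemma \ref{step}(iii), with $a_n=an^{-3/2}$ and $\tau_n=1+bn^{-3/2}$ for the optimal $a,b$.

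It remains to give an example. Let $\vartheta_\pm=(18\pm\sqrt{114})/15$, the roots of $15\vartheta^2-36\vartheta+14$. Choose $\nu_\pm>0$ with $\nu_++\nu_-=1$ and $\nu_+\vartheta_++\nu_-\vartheta_-=3/2$. The quadratic equation gives
\[
\nu_+\vartheta_+^j+\nu_-\vartheta_-^j=\tfrac{27}{28},\ 1,\ \tfrac32,\ \tfrac83,\ 5\qquad(j=-1,0,1,2,3).
\]
Let $\Gamma_\pm$ be independent gamma variables with shapes $\nu_\pm/(\gamma\vartheta_\pm)^2$ and scales $\gamma^2\vartheta_\pm$. Their $r$th cumulants are $(r-1)!\,\gamma^{2r-2}\nu_\pm\vartheta_\pm^{r-2}$. Thus
\[
X=\tfrac1{28}+\Gamma_++\Gamma_-
\]
has first five cumulants $1,\gamma^2,3\gamma^4,16\gamma^6,120\gamma^8$. It has a density, so it satisfies Cram\'er's condition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
We have $\Delta_n^0=d(G_n,\Lambda_n)$ with $\Lambda_n=e^{\eps N}$. For this choice, $\sqrt n\,a_n\to\gamma/2$ and $\sqrt n(\tau_n-1)\to0$. Apply Lemma \ref{step} with $p=3$. If the lower limit is finite, then $\E X^3<\infty$ and the lower limit is at least $\|D\|_\infty$, where
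\[
D(x)=\varphi(x)\Big(\frac\gamma2+\frac{3\gamma-\lambda_3}6(x^2-1)\Big).
\]
The value $D(1)=\gamma\varphi(1)/2$ is the asserted bound. Equality requires $D'(1)=0$, that is, $\lambda_3=3\gamma/2$. In that case $D=\gamma(1+x^2)\varphi/4$ does have its maximum at $1$, and Lemma \ref{step}(iii) gives the converse. An example is $X=\gamma^2(\Gamma+\Pi)$, where $\Gamma$ is gamma with scale $1$, $\Pi$ is an independent Poisson variable, and both have mean $1/(2\gamma^2)$.
\end{proof}

\section{Infinite variance}

Without a second moment, one sequence can behave quite differently at different sample sizes. Doeblin's universal laws \cite{Do} are the classical example, and the construction below borrows their use of widely separated scales. The next theorem shows that such behaviour can overcome the barrier only when the mean is infinite.

\begin{thm}\label{heavy}
{\rm(i)} If $\E X<\infty$ and $\E X^2=\infty$, then $\sqrt n\,\Delta_n\to\infty$. Consequently $\liminf n^{3/2}\Delta_n>0$ whenever $\E X<\infty$.

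{\rm(ii)} Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing and concave, with $\omega(0)=0$ and $\omega(x)=o(x)$ as $x\to\infty$. There is a positive $X$ with $\E\omega(X)<\infty$ and $\liminf n^{3/2}\Delta_n=0$.
\end{thm}

For instance, $\omega(x)=x/\log(e+x)$ gives an example with all moments of positive order less than one.

\begin{proof}
(i) Let $\mu=1$. Suppose that $d(G_n,\Lambda_n)=O(n^{-1/2})$ along an infinite set, to which we restrict $n$. Since $\hat\sigma_n^2\le nA_n^2$, inequality \eqref{CF} gives
\begin{equation}\label{small}
0\le A_n-G_n\le256/n\qquad\text{on }\Omega_n\cap\{A_n\le8\}.
\end{equation}
All but at most one of the $X_k$ are at most $S_n/2$, and for those indices $C_{n,k}\ge A_n/2$. Hence, for $n\ge3$,
\begin{equation}\label{large}
A_n\ge G_n\ge2\qquad\text{on }\Omega_n\cap\{A_n>8\}.
\end{equation}
By \eqref{small}, $G_n\to1$ in probability, and so does $\Lambda_n$. The mean $M_n$ and coefficient of variation $s_n$ of $\Lambda_n$ therefore tend to $1$ and $0$. Put
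\[
B_n=nM_ns_n,\qquad Z_n'=\frac{S_n-nM_n}{B_n},\qquad W_n'=\frac{n(G_n-M_n)}{B_n}.
\]
Then $d(W_n',U_{s_n})=O(n^{-1/2})$, and $S_n-nM_n=B_nW_n'+O_{\Pp}(1)$.

We claim that $B_n/\sqrt n\to\infty$. Otherwise $(S_n-nM_n)/\sqrt n$ is tight along a subsequence. Along it, $|\E e^{itX/\sqrt n}|^{2n}\ge1/2$ for some fixed $t>0$, so
\[
n\E\big(1-\cos(t(X_1-X_2)/\sqrt n)\big)\le\log2.
\]
Fatou's lemma would then give a finite variance, which proves the claim. It follows that $Z_n'\to N$ in law, and that $n^{-1/2}$ and $1/B_n$ are both $o(s_n)$.

Let $h\in\Hc$. On the event in \eqref{large}, $Z_n'\ge W_n'\ge1/(2s_n)$ for large $n$, so $h(Z_n')$ and $h(W_n')$ are $O(s_n)$. On the event in \eqref{small}, their difference is $O(1/B_n)$. The remaining event has probability $O(e^{-cn})$. Using also the bound on $d(W_n',U_{s_n})$ and Lemma \ref{logn}, we get
\begin{equation}\label{bheavy}
\E h(Z_n')-\E h(N)=O(s_n).
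\end{equation}

The normal convergence criterion for infinitesimal arrays \cite[Chapter IV]{Pe} says that $n\Pp(X>\zeta B_n)\to0$ for every $\zeta>0$, and that $nB_n^{-2}\operatorname{Var}(XI(X\le B_n))\to1$. Since $n/B_n^2\to0$, the latter means
\begin{equation}\label{second}
\E[X^2;X\le B_n]\sim B_n^2/n.
\end{equation}
Put $c_n=\E[X;X\le B_n]\le1$ and $\xi_n=(X-c_n)/B_n$. For large $n$, the event $\{|\xi_n|\le1\}$ contains $\{X\le B_n\}$ and exceeds it by probability $o(1/n)$. Consequently
\[
n\E[\xi_n;|\xi_n|\le1]\to0,\qquad n\E[\xi_n^2;|\xi_n|\le1]\to1,\qquad\rho_n=n\E w_3(\xi_n)\to0.
\]
For the last limit, use $\rho_n\le\zeta n\E[\xi_n^2;|\xi_n|\le1]+n\Pp(|\xi_n|>\zeta)$ with $0<\zeta<1$. Thus $\E e^{it\xi_n}-1=O(1/n)$, and
\[
\log\E e^{itZ_n'}+t^2/2=n\E T_3e_t(\xi_n)+i\alpha_nt-\beta_nt^2+O(1/n)
\]
with real $\alpha_n$ and with $\beta_n\to0$. Since $Z_n'\to N$, we also have $\alpha_n\to0$.

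Now apply Lemma \ref{rigid} with $p=3$, $g_n(t)=e^{-t^2/2}$ and $\delta_n=s_n$. Condition (c) has just been checked, (b) is \eqref{bheavy}, and (a) follows from $\xi_n\ge-1/B_n$ and $n/B_n^3=o(s_n)$. We obtain $\rho_n=O(B_n/n)$. As $B_n^2/n\to\infty$, this implies
\[
\E[X^3;X\le B_n]\le CB_n^4/n^2.
\]
For fixed $K$, the Cauchy--Schwarz inequality gives
\[
\big(\E[X^2;K<X\le B_n]\big)^2\le\E[X;X>K]\cdot CB_n^4/n^2.
\]
By \eqref{second}, $1\le C\,\E[X;X>K]$ for every $K$. This contradicts $\E X<\infty$.

(ii) We first show that a rare perturbation can remove the error of order $n^{-3/2}$ at one large sample size. Let $X'$ be a positive variable with a density, all moments finite, and cumulants $\kappa_r'$. Define
\[
(y_1,\dots,y_5)=(1,2,3,9,10),\qquad(v_iy_i^2)_{i=1}^5=\tfrac1{36}(7,18,6,3,2).
\]
Direct calculation gives
\[
\sum_iv_iy_i^r=\tfrac{139}{270},\ 1,\ 3,\ 16,\ 125\qquad(r=1,\dots,5).
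\]
Put $\mu=\frac{270}{131}\E X'$ and $(t_1(u),\dots,t_5(u))=(1,1,3+u,16,125)$. Let $v_i(B,u)$ solve the Vandermonde system
\[
\sum_iv_i(B,u)y_i^r=t_r(u)-\frac{\kappa_r'}{\mu B^{r-1}}\qquad(r=1,\dots,5).
\]
As $B\to\infty$ and $u\to0$, the solution tends to $(v_i)$. So $0<v_i(B,u)<1$ for $B\ge B_0$ and $0\le u\le u_0$, with suitable $B_0,u_0>0$.

Let $J_u=B\sum_iy_i\Pi_i$, where the $\Pi_i$ are Poisson with means $\mu v_i(B,u)/B$, independent of each other and of $X'$. Since $\omega$ is subadditive,
\begin{equation}\label{rare}
\Pp(J_u\ne0)\le5\mu/B,\qquad\E\omega(J_u)\le5\mu\,\omega(10B)/B.
\end{equation}
Both bounds tend to $0$ as $B\to\infty$. The first five cumulants of $X'+J_u$ are $\mu B^{r-1}t_r(u)$. It therefore has mean $\mu$, and
\[
\gamma^2=B/\mu,\qquad\lambda_3=(3+u)\gamma,\qquad\lambda_4=16\gamma^2,\qquad\lambda_5=125\gamma^3.
\]

Fix $B\ge B_0$ and put $u_n=\gamma^2/n$. We claim that
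\begin{equation}\label{cancel}
n^{3/2}\Delta_n(X'+J_{u_n})\to0,
\end{equation}
where the argument of $\Delta_n$ indicates the law of the summands. Divide the summands by $\mu$, and choose $V_n$ with $a_n=0$ and $\tau_n=1$. For $u=0$, Lemma \ref{step}(iii) gives, uniformly in $x$,
\begin{equation}\label{base}
\Pp(W_n\le x)-\Pp(V_n\le x)=\frac{\gamma^3}{6n^{3/2}}\varphi(x)H_2(x)+o(n^{-3/2}).
\end{equation}
The laws of $X'+J_u$, $0\le u\le u_0$, have the same mean and variance and uniformly bounded moments of each order. Their characteristic functions are bounded in modulus by $|\E e^{itX'}|$. Under these conditions \eqref{edge}, with $p=5$, holds with remainder $O(n^{-2})$ uniformly in $u$ \cite[Chapter VI, Theorem 1]{Pe}. The probability in \eqref{close} is also $O(n^{-2})$ uniformly in $u$: in its proof, replace \cite{BK} by Markov's inequality with sixth moments. Hence the expansion \eqref{edge} holds for $W_n$, with remainder $o(n^{-3/2})$ uniformly in $u$.

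Replacing $u=0$ by $u_n$ raises $\lambda_3$ by $\gamma^3/n$ and leaves $\lambda_4$ and $\lambda_5$ unchanged. The expansion therefore changes by
\[
-\frac{\gamma^3}{6n^{3/2}}\varphi H_2+O(n^{-2}).
\]
This cancels the main term of \eqref{base} and proves \eqref{cancel}.

Now let $X^{(0)}$ be exponential and $n_0=2$. Given $X^{(j-1)}$ and $n_{j-1}$, apply the construction to $X'=X^{(j-1)}$, choosing first $B$ and then $n_j>n_{j-1}$. By \eqref{rare} and \eqref{cancel}, we obtain $X^{(j)}=X^{(j-1)}+J^{(j)}$ with
\[
\Pp(J^{(j)}\ne0)\le2^{-j}n_{j-1}^{-3},\qquad\E\omega(J^{(j)})\le2^{-j},\qquad n_j^{3/2}\Delta_{n_j}(X^{(j)})\le1/j.
\]
By the Borel--Cantelli lemma, $X=X^{(0)}+\sum_{j\ge1}J^{(j)}$ is almost surely a finite sum. Subadditivity gives $\E\omega(X)<\infty$. Since $\Pp(X\ne X^{(j)})\le n_j^{-3}$, samples of size $n_j$ from these two laws can be coupled to agree outside an event of probability $n_j^{-2}$. Therefore
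\[
n_j^{3/2}\Delta_{n_j}(X)\le1/j+n_j^{-1/2}\to0.\qedhere
\]
\end{proof}

The proofs also apply with $G_n$ replaced by $A_n$ and the shift $\gamma/(2n^{3/2})$ omitted. So Theorems \ref{main} and \ref{heavy} hold, with the same constant, for the distance from the sum $S_n$ itself to the log-normal family.

\end{document}
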